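# THE COST OF LEARNING TO EVALUATE AGENTS: HOW MUCH TO SPEND, HOW MANY BATCHES, AND WHICH RUNS TO LEARN FROM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stopping agent runs early saves evaluation cost, but the stopping rule must itself be learned from costly runs. How accurate can an evaluator be once this learning is paid for? We consider i.i.d. runs with binary outcomes, stage costs known one step ahead, and a known bound on the mean cost of a full run. Given the errors, costs, and VC dimensions of the available stopping rules, we determine the minimax value of mean squared error plus priced execution cost, up to universal constants. The lower bound is a worst case over models with these parameters, and it covers biased and fully adaptive evaluators. An unbiased evaluator attains it on $n$ tasks in $O(\log\log n)$ batches, with constants that do not depend on run length. Each additional batch takes the square root of the remaining gap to the optimum, and a second lower bound shows that this exponent is exact in the worst case. Finally, we construct examples in which the recent ACES evaluator, which trains only on completed runs, has mean squared error larger than ours by an unbounded factor at the same budget.

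## 1 INTRODUCTION

An agent benchmark is expensive because every task requires a long run. The ACES framework (Anonymous, 2027) lowers this expense by skipping some tasks and stopping others at random. It corrects for these decisions with an outcome predictor and inverse-probability weights. Both the predictor and the stopping policy are refitted after each batch, using the runs that reached completion.

The efficiency theory of ACES treats these two components as fixed or convergent. It therefore leaves open what they cost to learn. This matters most when early stopping works best, because an evaluator that finishes very few runs has very few outcomes to train on. The same theory gives no reason to prefer a closed loop to a single pilot, since two batches already satisfy its asymptotic conditions.

We study the problem at a finite budget and charge for every run, including those used for training. Our contributions are as follows.

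- **The minimax cost of evaluation.** One integral of error, cost, and dimension gives the minimax risk up to universal constants, in the worst case over models with those parameters (Propositions 1 and 2).
- **The value of the closed loop.** If a pilot average is within a factor $\Gamma$ of this benchmark, then $W$ batches come within a factor of order $\Gamma^{2^{1-W}}$. No evaluator improves the exponent in the worst case (Propositions 1 and 3).
- **The loss from discarding stopped runs.** For runs that cost $\bar C$ times their first stage, training only on completed runs can multiply the mean squared error of ACES by order $\bar C$ (Proposition 4).

## 2 PROBLEM SETUP: EVALUATION WITH LEARNED STOPPING RULES

A run reveals histories $\mathcal H_0,\dots,\mathcal H_T$ and ends with an outcome $Y\in\{0,1\}$. The task description $\mathcal H_0$ is free, and reaching stage $s$ has cumulative cost $K_s$. There are $n$ tasks, and the target is $\mu=\mathbb E[Y]$.

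An *evaluator* is any randomized procedure that advances runs in any order and then reports $\widehat\mu$. We write $\mathrm{MSE}=\mathbb E[(\widehat\mu-\mu)^2]$, and $\mathrm{Cost}$ for its expected total execution cost. A *$W$-batch evaluator* works in $W$ rounds. Within a round, a decision about a run may use all task descriptions, the earlier rounds, and that run's own history.

A *rule* $g=(\tau_g,f_g)$ consists of a stopping time and a guess $f_g\in\{0,1\}$ determined by $\mathcal H_{\tau_g}$. Stopping at stage zero skips the task. Write $K_g=K_{\tau_g}$. The error and cost of the rule are
$$r(g)=\Pr(f_g\ne Y),\qquad c(g)=\mathbb E[K_g].$$
The *complete rule* is $(T,Y)$. A class of rules has *dimension at most $d$* if both set families $\{z:f_g(z)=1\}$ and $\{(z,t):K_g(z)>t\}$ have VC dimension at most $d$, where $z$ ranges over complete runs.

For comparison, ACES uses predictions $p_s\in[0,1]$, with $p_T=Y$, and nonincreasing probabilities $Q_s\ge\epsilon>0$ of reaching stage $s+1$. Both depend on $\mathcal H_s$. It averages the scores
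$$\psi=p_0+\sum_{s<T}\frac{\mathbf 1\{\text{stage }s+1\text{ is reached}\}}{Q_s}(p_{s+1}-p_s).$$
Given earlier tasks, a score has mean $\mu$ and, with $Q_{-1}=1$, variance
$$\mathrm{Var}(Y)+\mathbb E\Big[\sum_{s<T}\Big(\frac1{Q_s}-\frac1{Q_{s-1}}\Big)(Y-p_s)^2\Big]\tag{1}$$
(Anonymous, 2027, Equation (15)). We ask three questions.

- **How much must be spent** when good rules exist but have to be found?
- **How many batches** are needed to find them?
- **Which runs should be used for training?**

## 3 RELAY: LEARNING FROM STOPPED RUNS

Our evaluator, Relay, keeps a ladder of rules. Accurate rules run on few tasks, and cheap rules run on many. After each batch, the guesses made at one level become training labels for a higher level.

Let $\lambda>0$ be the price of a unit of cost in units of squared error, and let $\bar C$ bound $\mathbb E[K_T]$. Put
$$m=(\lambda\bar C)^{-1/3}.$$
We call $\lambda$ *admissible* if $m\in\{1,2,4,\dots\}$ and $m\le n/12$. Appendix A lists the procedure and its parameters.

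### 3.1 What to Evaluate

Let $u_j=2^jm$ for $0\le j\le J$, where $J$ is the largest index with $12u_J\le n$. Batch $b$ uses rules $g_{b,0},\dots,g_{b,J}$. It runs $g_{b,j}$ on three fresh groups of $2^{b-W}u_j$ tasks each. All batches together use fewer than $12u_J$ tasks.

Level zero always uses the complete rule. In the first batch, every other level skips its tasks and guesses the outcome of one spare completed run.

### 3.2 When to Stop

Suppose three groups of $N$ runs have been stopped by a *teacher* rule $h$, and fix a price $\theta>0$. For a candidate $g$, let $g\wedge h$ stop at $\min(\tau_g,\tau_h)$. It guesses $f_g$ if $\tau_g<\tau_h$, and $f_h$ otherwise. The loss
$$\ell_g=\max\big\{\mathbf 1\{f_{g\wedge h}\ne f_h\},\ \min(1,\theta K_{g\wedge h})\big\}\tag{2}$$
can be computed from the stopped run.

The candidates come from classes $\mathcal G_d$ of dimension at most $d$. On each group, minimize the average of $\ell_g$ plus $d/N$ over $d$ and $g\in\mathcal G_d$, breaking ties in a fixed way. This gives three rules of the form $\widehat g\wedge h$.

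The *student* follows all three along a run. It stops as soon as two of them have stopped with the same guess, and it returns that guess. If before then the next stage would take the cost above $1/\theta$, it stops and guesses zero.

### 3.3 How to Estimate

Write $f_j$ for the guess of $g_{W,j}$, and set $f_{J+1}=0$. In the last batch, a run at level $j<J$ continues until both $g_{W,j}$ and $g_{W,j+1}$ have stopped. The estimate is
$$\widehat\mu=\sum_{j=0}^J\big(\text{average of }f_j-f_{j+1}\text{ over the }3u_j\text{ runs at level }j\big).\tag{3}$$
Given the rules, the expectations telescope to $\mathbb E[f_0]=\mu$. The estimate is therefore unbiased however poor the learned rules are.

## 4 THEORETICAL INVESTIGATION

We use two assumptions. Throughout, $C$ denotes a universal constant.

**Assumption 1 (Runs and costs).** Complete runs are i.i.d. with law $P$ and have finite length. Each stage has a positive cost that is known before the stage is executed, as when stages are tokens or actions. A bound $\bar C\ge\mathbb E[K_T]$ is known.

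**Assumption 2 (Rule classes).** The class $\mathcal G_0$ contains only the complete rule. For $d\ge1$, the class $\mathcal G_d$ is finite, possibly empty, and has dimension at most $d$.

Finiteness avoids measurability questions, and the sizes of the classes enter no bound. A *model* is a choice of rule classes together with a family of laws satisfying these assumptions.

Charging the complete rule the cost $\bar C$, define
$$\phi_P(u)=\min_{d\ge0,\ g\in\mathcal G_d}\Big\{\lambda c(g)+\frac{r(g)}{u^2}+\frac d{u^3}\Big\},\qquad
\Phi_P(\lambda)=\frac1n+\int_0^n\phi_P(u)\,du.\tag{4}$$
One can read $\phi_P(u)$ as the charge for the $u$-th most closely followed task. Its three terms pay for execution, for unresolved error, and for learning the rule.

**Proposition 1 (Finite-budget guarantee).** *Under Assumptions 1 and 2, fix an admissible $\lambda$, an integer $W\ge1$, and $\Gamma\ge1$. Relay uses at most $W$ batches and is unbiased. If $\mathrm{Var}(Y)/m\le\Gamma\,\Phi_P(\lambda)$, then*
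$$\mathrm{MSE}\le C\,\Gamma^{2^{1-W}}\Phi_P(\lambda),\qquad \mathrm{Cost}\le C\,\Phi_P(\lambda)/\lambda.\tag{5}$$
*The condition always holds with $\Gamma=m$. Hence $W=1+\lceil\log_2\log_2(2m)\rceil$ batches give $\mathrm{MSE}+\lambda\,\mathrm{Cost}\le C\,\Phi_P(\lambda)$ for every $P$.*

Relay is not told the error or cost of any rule. It needs neither a probability floor nor convergence of the fitted rules.

**Remark 1 (Comparison with the ACES oracle).** Fix a predictor and a policy whose ACES estimate has variance $v$ and expected total cost $B$. For $0<u<n$, let $g_u$ stop at the first $s<T$ with $nQ_s\le u$, or at $T$ if there is none, and guess by rounding the current prediction. Stage $s+1$ is executed exactly when $u<nQ_s$, so $\int_0^n c(g_u)\,du=B$. A wrong guess requires $(Y-p_s)^2\ge1/4$, so (1) gives $\int_0^n r(g_u)u^{-2}du\le4v$. We also have
$$\int_0^\infty\min(a,d/u^3)\,du=\tfrac32a^{2/3}d^{1/3}.\tag{6}$$
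If $\mathcal G_d$ contains these rules, it follows that $\Phi_P(\lambda)\le 1/n+4v+\lambda B+\frac32d^{1/3}(\lambda\bar C)^{2/3}$. Put $R=1/n+v+d(\bar C/B)^2$. At an admissible price of order $R/B$, Relay has mean squared error $O(R)$ and cost $O(B)$.

**Remark 2 (A chain of error-free rules).** Suppose $g_k\in\mathcal G_{d_k}$ has zero error and cost $c_k$ for $1\le k\le L$, with $c_L=0$. Put $c_0=\bar C$ and $d_0=0$. Then
$$\Phi_P(\lambda)\le\frac1n+\frac32\lambda^{2/3}\sum_{k=1}^L\big(c_{k-1}^2d_k\big)^{1/3}.\tag{7}$$
To see this, at each $u$ take the first $k\ge0$ with $\lambda c_k\le d_{k+1}/u^3$, or $k=L$ if there is none. This choice gives $\phi_P(u)\le\sum_{k=1}^L\min(\lambda c_{k-1},d_k/u^3)$, and (6) applies. Each rule is thus learned at the running cost of the previous rule.

We next show that (4) cannot be improved in general. A *profile* $\mathcal M$ is a finite set of triples $(r,c,d)$ with $r,c\ge0$ and integer $d\ge1$. We require it to contain $(1/2,0,1)$, which a constant guess always achieves. A model *realizes* $\mathcal M$ if, for each of its laws and each triple, some $g\in\mathcal G_d$ has $r(g)\le r$ and $c(g)\le c$. Define $\phi_{\mathcal M}$ and $\Phi_{\mathcal M}$ as in (4), minimizing over $\mathcal M\cup\{(0,\bar C,0)\}$.

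**Proposition 2 (Minimax lower bound).** *For every profile $\mathcal M$, every $n$ and $\bar C$, and every admissible $\lambda$, there is a model realizing $\mathcal M$ in which every evaluator satisfies*
$$\max_P\,\{\mathrm{MSE}+\lambda\,\mathrm{Cost}\}\ge\Phi_{\mathcal M}(\lambda)/C.$$

In any model realizing $\mathcal M$, we have $\Phi_P\le\Phi_{\mathcal M}$. The largest minimax risk among these models therefore has order exactly $\Phi_{\mathcal M}(\lambda)$. The next result shows that the exponent in (5) is also exact.

**Proposition 3 (Value of the closed loop).** *Let $W\ge1$ and $s\ge6$ be integers, and put $\Gamma=2^{s2^W}$. There are a budget $B\in[2^{-15}\Gamma,\Gamma^2]$ and a model with $\bar C=1$ whose laws satisfy*
$$\mathrm{Var}(Y)\le\Gamma/B,\qquad \Phi_P(\lambda)\le 1/n+5\lambda^{2/3}\quad\text{for all }n,\lambda.$$
*Every $W$-batch evaluator with $\mathrm{Cost}\le B$ under all these laws has, under one of them,*
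$$\mathrm{MSE}\ge2^{-25}\,\Gamma^{2^{1-W}}/B^2.$$

Finally, a *completed-run ACES procedure* processes tasks in order and averages the ACES scores. Its predictor and policy for task $i$ may be any functions of the earlier completed runs, their positions, and independent randomness. This includes Algorithm 1 of Anonymous (2027), with any batch partition, floor, function classes, and fixed historical data.

**Proposition 4 (Value of stopped runs).** *Let $\bar C\ge2$ be an integer, $B=\bar C^3/8$, and $n\ge\bar C^4$. There is a model with two stages, of costs $1$ and $\bar C-1$, whose laws satisfy $\Phi_P(\lambda)\le1/n+3(\lambda\bar C)^{2/3}$. Every completed-run ACES procedure with $\mathrm{Cost}\le B$ under all these laws has $\mathrm{MSE}\ge\bar C^{-3}$ under one of them.*

## 5 WHEN DO MORE BATCHES AND STOPPED RUNS HELP?

**More batches.** Take the model of Proposition 3 with $B$ large and $n\ge B^2$. Choose $m$ to be a small universal fraction of $B$. Then $\Phi_P\le6/m^2$. Since $\Phi_P\ge m^{-2}$ (Equation (10) below), the condition of Proposition 1 holds. Relay stays within budget, and the worst-case errors are as follows.

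| Number of batches | Mean squared error at budget $B$ |
|---|---|
| $W$ | $\Theta(4^s/B^2)$, optimal among $W$-batch evaluators |
| $W+1$ | $O(2^s/B^2)$ |
| $W+1+\lceil\log_2s\rceil$ | $O(1/B^2)$ |

For every $W$, one more batch can therefore gain an unbounded factor. Also, $W\ge\log_2\log_2B-1-\log_2s$ in these models. Fixing a large $s$ and letting $W$ grow shows that any constant-factor guarantee requires $\log_2\log_2B-O(1)$ batches along a sequence of budgets. Proposition 1 uses at most $\log_2\log_2B+O(1)$.

**Stopped runs.** In Proposition 4, take $\bar C$ large and $m$ a small universal fraction of $\bar C^2$. Relay then stays within budget and has $\mathrm{MSE}=O(\bar C^{-4})$, which improves on every completed-run ACES procedure by order $\bar C$. In this model, prediction is hard from the task description and easy after one stage. The cheap prefixes provide the labels needed for the hard problem.

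**Scope.** These results concern orders of magnitude. Our constants are large, we do not charge for the computation in Section 3.2, and we report no experiments. The lower bounds are worst-case statements, so a particular rule class may allow better performance.

## A RELAY PROCEDURE

**Input:** $n$ tasks, the classes $\mathcal G_d$, the bound $\bar C$, an admissible $\lambda$, and $W,\Gamma$.

1. Replace $\Gamma$ by $\min(\Gamma,m)$ and $W$ by $\min(W,1+\log_2m)$. All group sizes are now integers. Set $\kappa=721$ and $\rho_1=2\Gamma$.
2. Initialize the rules $g_{1,j}$ as in Section 3.1.
3. For $b=1,\dots,W-1$:
   - Run batch $b$.
   - Set $k_b=\lceil\frac12\log_2\rho_b\rceil$, $a_b=2^{k_b+W-b}$, and $\rho_{b+1}=4\kappa a_b$.
   - For $1\le j\le J$, let $g_{b+1,j}$ be the student trained on the runs at level $\max(j-k_b,0)$, with that level's rule as teacher and price $\theta=a_b\lambda u_j^2$.
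4. Run batch $W$ as in Section 3.3 and return (3).

## B CONNECTION TO EXISTING LITERATURE

**Evaluation with early stopping.** The closest work is ACES, from which we take the problem and identity (1). It proves unbiasedness, asymptotic normality under stable fits, and a criterion for a gain from stopping with a fixed predictor. EarlyEval (Shi et al., 2026) studies learned stopping empirically. To our knowledge, no earlier work gives matching finite-budget bounds for learned stopping rules, or determines how many batches they require.

**Inference with predictions.** Zrnic and Candès (2024) and Ma and Candès (2026) use predictions to decide which labels to collect. Kluger and Bates (2026) prove asymptotic normality for a fixed number of waves, with sampling probabilities bounded away from zero. Cowen-Breen et al. (2026) prove minimax optimality for a given collection of predictors with known covariance. Mani et al. (2025) analyze the finite-sample cost of tuning a prediction-powered estimator. Our bounds also charge for learning the predictors and the stopping times from general classes.

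**Multilevel estimation.** Estimator (3) is the multilevel Monte Carlo telescope (Giles, 2008). Glasserman and Staum (2003) optimize how many simulated paths reach each horizon. Training on a surrogate's predictions is also an established idea; see Xia and Wainwright (2024). Lemma 2 follows the classical method of hiding small bumps in an integrand (see Novak, 1988). Our construction arranges the bumps across scales and execution times so as to realize an arbitrary profile.

**Limited adaptivity.** Doubly logarithmic batch counts are known for bandit regret (Perchet et al., 2016; Gao et al., 2019). In two-arm Neyman allocation, two stages already give a variance ratio tending to one (Zhao, 2023). Proposition 3 shows that with learned rules, every fixed number of stages can lose an unbounded factor.

**Optimal learning by voting.** The vote among three fits, and its analysis through level sets of the pointwise error probability, are due to Aden-Ali et al. (2024), who treat realizable classification. Lemma 1 adapts their argument to stopping costs, imperfect teachers, and selection among classes. It uses offset symmetrization in the style of Liang et al. (2015).

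## C PROOFS OF THE MAIN RESULTS

### C.1 PROOF OF PROPOSITION 1

**Lemma 1.** *For a fixed teacher $h$, the student $\bar g$ of Section 3.2 satisfies*
$$\mathbb E[r(\bar g)+\theta c(\bar g)]\le721\Big[r(h)+\min_{d,\ g\in\mathcal G_d}\Big\{r(g)+\theta c(g)+\frac{d+1}N\Big\}\Big].$$

*Proof.* Let $L=\min_{d,g}\{\mathbb E\ell_g+(d+1)/N\}$. Attach an independent uniform variable $V\in[0,1)$ to each run. Write $P$ for the joint law and $P_N$ for the empirical law of one group. Put $A_g=\{(z,v):\ell_g(z)>v\}$. The fit $(\widehat d,\widehat g)$ does not use the variables $V$, so its definition gives
$$\mathbb E\big[P_N(A_{\widehat g})+(\widehat d+1)/N\big]\le L.\tag{8}$$

*A bound on a fixed region.* Stage costs are positive, so membership of $(z,v)$ in $A_g$ is determined by $f_g(z)$ and by comparing $K_g(z)$ with $K_h(z)$ and $v/\theta$. Sauer's lemma states that a family of VC dimension at most $d$ has at most $\sum_{i\le d}\binom Mi\le\{e(1+M/d)\}^d$ traces on $M$ points. Thus $\{A_g:g\in\mathcal G_d\}$ has at most $\{e(1+2M/d)\}^{2d}$ traces. For $a\ge1$, the inequality $\log(1+x)\le\log a+x/a$ bounds the logarithm of this number by
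$$2d(1+\log a)+4M/a.$$
This last bound also holds for $d=0$.

Fix a set $S$ with $P(S)=\pi$, and let
$$\Delta=\sup_{d,\ g\in\mathcal G_d}\Big[\frac{4N}9\big\{P(A_g\cap S)-2P_N(A_g\cap S)\big\}-d(3+2\log a)\Big].$$
By Jensen's inequality, replacing $P$ by the empirical law of an independent sample can only increase $\mathbb E\Delta$. Let $b_i,b_i'$ be the indicators of $A_g\cap S$ in the original and new samples. Then $b_i'-2b_i=\frac32(b_i'-b_i)-\frac12(b_i'+b_i)$. Swapping each pair at random attaches an independent sign $\sigma_i$ to the first term. Since $\cosh(2/3)\le e^{2/9}$,
$$\mathbb E_\sigma\exp\Big\{\tfrac23\sigma_i(b_i'-b_i)-\tfrac29(b_i'+b_i)\Big\}\le1.$$
Let $M$ be the number of the $2N$ points that lie in $S$. Bounding a maximum by the logarithm of a sum of exponentials gives
$$\mathbb E\Delta\le\frac{4\,\mathbb EM}a+\log\sum_{d\ge0}e^{-d}\le\frac{8N\pi}a+1.$$
Together with (8), this yields
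$$\mathbb E\,P(A_{\widehat g}\cap S)\le(7+5\log a)L+18\pi/a.\tag{9}$$

*The vote.* Let $q(z,v)=\Pr((z,v)\in A_{\widehat g})$. For $0<t<1$, apply (9) with $S=\{q>t\}$ and $a=36/t$. Its left side is at least $t\pi$, so
$$t\,P(q>t)\le2\{7+5\log(36/t)\}L.$$
Hence $\int q^2dP=\int_0^12t\,P(q>t)\,dt\le120L$. The median $\ell^{\rm med}$ of the three fitted losses exceeds $V$ only if two of them do. The fits are independent, so $\mathbb E\ell^{\rm med}\le360L$ on a fresh run.

If $\ell^{\rm med}<1$, two of the three rules guess $f_h$ and stop at cost at most $\ell^{\rm med}/\theta$. The student then does the same. In all cases its cost is at most $1/\theta$. Therefore
$$\mathbf 1\{f_{\bar g}\ne f_h\}+\theta K_{\bar g}\le2\ell^{\rm med}.$$
It follows that $\mathbb E[r(\bar g)+\theta c(\bar g)]\le r(h)+720L$. Finally, (2) gives $\mathbb E\ell_g\le r(g)+r(h)+\theta c(g)$. □

*Proof of Proposition 1.* Unbiasedness was shown in Section 3.3. Write $\Phi=\Phi_P(\lambda)$. For $u\le m$ and $d\ge1$, we have $d/u^3\ge\lambda\bar C$, so $\phi_P(u)=\lambda\bar C$. Thus
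$$\Phi\ge\lambda m\bar C=m^{-2}.\tag{10}$$
In particular, the variance condition holds with $\Gamma=m$. Step 1 of the procedure therefore preserves that condition. It increases the bound (5) by at most a factor $m^{1/m}\le2$.

*One batch.* Define
$$\Psi_b=\sum_{j=1}^J\frac{\mathbb E\,r(g_{b,j})}{u_j},\qquad \Lambda_b=\sum_{j=1}^Ju_j\,\mathbb E\,c(g_{b,j}).$$
We prove by induction that $\Psi_b\le\rho_b\Phi$ and $\Lambda_b\le4\kappa\Phi/\lambda$. The initial constant guess has expected error $2\mathrm{Var}(Y)$. Hence $\Psi_1\le2\mathrm{Var}(Y)/m\le\rho_1\Phi$, and $\Lambda_1=0$.

The student at level $j$ is trained on groups of size $N\ge u_j/a_b$, which are independent of its teacher $h_j$. Lemma 1 gives
$$\frac{\mathbb E\,r(g_{b+1,j})}{u_j}+a_b\lambda u_j\,\mathbb E\,c(g_{b+1,j})\le\kappa\Big[\frac{\mathbb E\,r(h_j)}{u_j}+a_bu_j\phi_P(u_j)+\frac{a_b}{u_j^2}\Big].$$
We sum over $j\ge1$. Teachers at level zero have no error, so the first terms sum to at most $2^{-k_b}\Psi_b$. Since $\phi_P$ is nonincreasing, $\sum_ju_j\phi_P(u_j)\le2\Phi$. By (10), $\sum_ju_j^{-2}\le\Phi$. Using $2^{-k_b}\rho_b\le2^{k_b}\le a_b$, we obtain
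$$\Psi_{b+1}+a_b\lambda\Lambda_{b+1}\le4\kappa a_b\Phi.$$
This proves both inductive claims.

*All batches.* The parameters satisfy $\rho_{b+1}\le8\kappa\,2^{W-b}\sqrt{\rho_b}$. Iterating gives
$$\rho_W\le(2\Gamma)^{2^{1-W}}\prod_{i\ge1}(8\kappa2^i)^{2^{1-i}}\le32(8\kappa)^2\,\Gamma^{2^{1-W}}.$$
Given the final rules, the terms of (3) are independent. Term $j<J$ has variance at most $\{r(g_{W,j})+r(g_{W,j+1})\}/(3u_j)$. The last term has variance at most $1/(3u_J)\le8/n$. Hence $\mathrm{MSE}\le\Psi_W+8/n\le(\rho_W+8)\Phi$.

Batch $b$ has expected cost at most $6\cdot2^{b-W}(m\bar C+\Lambda_b)$, which allows for following two rules in the last batch. The spare run has expected cost at most $\bar C$. Summing over $b$ and using (10) proves the cost bound. □

### C.2 PROOF OF PROPOSITION 2

We first describe a random benchmark. It has finitely many scales $j$. Scale $j$ has $u_j$ cells, divided into $D_j$ equal blocks. Independently, each block is empty with probability $1/2$, and otherwise has one uniformly chosen marked cell. Let $A_j$ be the set of marked cells at scale $j$.

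A task description consists of independent uniform cells $X_j$, one per scale. A stage ending at cumulative cost $t_j\in(0,\bar C]$ reveals the bit $\mathbf 1\{X_j\in A_j\}$. The run ends at cost $\bar C$, and $Y$ is the maximum of these bits. Each choice of the sets $A_j$ defines one law.

**Lemma 2.** *Suppose $\sum_{i\ne j}D_i/u_i\le1/2$ for every $j$, and $\sum_{j:t_j\le t}D_j/u_j^3\le9\lambda t$ for every $t\ge0$. Averaged over the laws, every evaluator has*
$$\mathrm{MSE}+\lambda\,\mathrm{Cost}\ge\frac1{36}\sum_j\frac{D_j}{u_j^2}.$$

*Proof.* Each revealed bit concerns one block, so the blocks remain independent given the evaluator's data. Put $\pi_j=|A_j|/u_j$. Then $\mu=1-\prod_j(1-\pi_j)$, and conditional independence gives
$$\mathrm{Var}(\mu\mid\text{data})\ge\sum_j\mathrm{Var}(\pi_j\mid\text{data})\prod_{i\ne j}\big(\mathbb E[1-\pi_i\mid\text{data}]\big)^2\ge\frac14\sum_j\mathrm{Var}(\pi_j\mid\text{data}).$$

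Consider a block of $L$ cells, of which $M$ have been inspected. If no mark has been found and $M\le L/2$, the posterior probability of a mark lies in $[1/3,1/2]$. The posterior variance of its indicator is then at least $2/9$. This event has probability at least $1/2-2\,\mathbb EM/L$, since it occurs whenever the block is empty and $M\le L/2$.

Let $n_j$ count the runs that reach cost $t_j$. Summing over blocks and scales gives
$$\mathrm{MSE}\ge\frac1{36}\sum_j\frac{D_j}{u_j^2}-\frac19\sum_j\frac{D_j}{u_j^3}\,\mathbb En_j.$$
A run on which cost $t$ is spent contributes at most $\lambda t$ to the subtracted term. □

*Proof of Proposition 2.* We split $\Phi_{\mathcal M}$ into three parts and give a model for each.

*Selecting scales.* For $u_j=2^jm\le n$, put $\alpha_j=\phi_{\mathcal M}(u_j)>0$ and $v_j=\alpha_ju_j$. Monotonicity gives $\Phi_{\mathcal M}\le1/n+m^{-2}+\sum_jv_j$.

Call $j$ a *peak* if $v_j\ge2^{-|i-j|/2}v_i$ for all $i$. For any $i$, an index $j$ maximizing $2^{-|i-j|/2}v_j$ is a peak, by the triangle inequality. It also satisfies $v_i\le2^{-|i-j|/2}v_j$. Hence $\sum_iv_i\le6\sum_{\text{peaks}}v_j$.

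From one peak to the next, $\alpha_j$ falls by a factor at least $\sqrt2$, $\alpha_ju_j^2$ grows by a factor at least $\sqrt2$, and $\alpha_ju_j^3$ grows by a factor at least $2$. A sum of any of these quantities over a set of peaks is therefore at most four times its largest term.

Let $\gamma=2^{-9}$, and let $\mathcal J$ contain the peaks with $\gamma\alpha_ju_j^3\ge1$. Every other peak has $v_j<1/(\gamma u_j^2)$. Thus
$$\Phi_{\mathcal M}\le\frac1n+\frac{1+12/\gamma}{m^2}+6\sum_{j\in\mathcal J}v_j.\tag{11}$$

*The first two terms.* For the first term, let the task description reveal $Y$, with $\mu=1/2\pm1/(4\sqrt n)$. One rule has zero cost and zero error, so placing it in every $\mathcal G_d$ with $d\ge1$ realizes $\mathcal M$. The standard two-point bound for a Bernoulli mean gives risk at least $1/(Cn)$.

For the second term, apply Lemma 2 to a single scale with $m$ cells, one block, and reveal cost $\bar C$. The risk is at least $1/(36m^2)$. The rules that skip every task and guess one on at most one cell form a class of dimension one. Under each law, one of them has zero error. This model also realizes $\mathcal M$.

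*The third term.* Use the scales in $\mathcal J$. Let $D_j$ be the largest power of two not exceeding $\gamma\alpha_ju_j^3$, and put $t_j=\alpha_j/(2\lambda)\le\bar C/2$. The triple $(1/2,0,1)$ gives $\alpha_ju_j^2\le3/2$. Hence $D_j$ divides $u_j$, and
$$\sum_jD_j/u_j\le6\gamma,\qquad\sum_{j:t_j\le t}D_j/u_j^3\le8\gamma\lambda t.$$
Lemma 2 gives risk at least $(\gamma/72)\sum_{j\in\mathcal J}v_j$. It remains to define classes that realize $\mathcal M$.

Call a scale *$d$-small* if $\alpha_ju_j^3\le4d$. A rule in $\mathcal G_d$ stops at a fixed stage and stores a set of at most $D_j$ cells for each $d$-small scale. It guesses one if a revealed bit equals one or if some $X_j$ is a stored cell.

Given $(r,c,d)\in\mathcal M$, store the true sets $A_j$ and stop at the last stage of cumulative cost at most $c$. An error requires $X_j\in A_j$ at a scale with $t_j>c$ that is not $d$-small. At such a scale,
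$$\alpha_j\le\lambda c+\frac r{u_j^2}+\frac d{u_j^3}<\frac{\alpha_j}2+\frac r{u_j^2}+\frac{\alpha_j}4,$$
so $\alpha_ju_j^2<4r$. Summing $D_j/u_j\le\gamma\alpha_ju_j^2$ over these scales bounds the error by $16\gamma r\le r$.

Finally, we check the dimension. The costs $K_g$ are constants, so their set family has VC dimension at most one. If no scale is $d$-small, the guess sets are nested and also have dimension at most one.

Otherwise $4\gamma d\ge1$. Number the $d$-small scales $l=0,1,\dots$ from the largest, so that $D_{(l)}\le4\gamma d\,2^{-l}$. For $0<x\le1$, we have $\sum_{i\le D}\binom Si\le x^{-D}(1+x)^S$. Apply this with $x=2^{-l-2}$. If the guesses shatter $S$ runs, then
$$2^S\le(S+1)\prod_l\sum_{i\le D_{(l)}}\binom Si\le(S+1)\,e^{S/2}\,2^{24\gamma d},$$
where $S+1$ counts the nested patterns arising from the stopping stage. Since $\log_2(S+1)\le S/8+3$ and $\frac12\log_2e<3/4$, this implies $S/8\le24\gamma d+3\le36\gamma d$. Hence $S\le d$.

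Choosing the model that corresponds to the largest term of (11) completes the proof. □

### C.3 PROOF OF PROPOSITION 3

*Proof.* For $1\le k\le W$, set
$$L_k=2^{s2^{W-k}-5},\qquad x_k=L_1\cdots L_k,\qquad D_{k+1}=x_k^2/8^{W-k}.$$
Also set $x_0=D_1=1$ and $B=x_W^2L_W/64$. The numbers $D_k$ are strictly increasing powers of two. Since $L_k=32L_{k+1}^2$, we have
$$x_k^2/x_{k-1}=x_kL_k=32^{W-k}x_WL_W.\tag{12}$$
The bounds $x_W\ge L_1=\sqrt\Gamma/32$, $L_W\ge2$, and $x_WL_W\le\Gamma$ give the stated range for $B$.

*The model.* Take a rooted tree with $D_k$ nodes at depth $k=1,\dots,W+1$, in which nodes of equal depth have equally many children. Each node at depth $k\le W$ holds a key in $[L_k]$. Each leaf $i$ holds a bit $\xi_i$. Every assignment of keys and bits defines one law.

A task description is a uniform leaf $i$ together with independent uniform values $z_k\in[L_k]$. It is a *hit* if every $z_k$ equals the key of the depth-$k$ ancestor of $i$. The run has one stage of cost one. Its outcome is $\xi_i$ on a hit and zero otherwise. Thus
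$$\mu=\frac{\sum_i\xi_i}{D_{W+1}x_W},\qquad\mathrm{Var}(Y)\le\frac1{x_W}\le\frac\Gamma B.$$

For $k\le W$, a rule in $\mathcal G_{D_k}$ chooses one value of $(z_1,\dots,z_k)$ for each depth-$k$ node. It runs the tasks that match this choice and reports their outcomes. It skips all others and guesses zero. The class has dimension at most $D_k$, because a shattered set contains at most one point below each depth-$k$ node. The true keys give a rule with zero error and cost $1/x_k$.

Rules in $\mathcal G_{D_{W+1}}$ skip every task and guess one on at most $D_{W+1}$ descriptions. One of them has zero error. All remaining classes with $d\ge1$ are empty. By (7),
$$\Phi_P(\lambda)\le\frac1n+\frac32\lambda^{2/3}\Big(1+\sum_{k=1}^W2^{-(W-k)}\Big)\le\frac1n+5\lambda^{2/3}.$$

*Most leaves are never hit.* Draw all keys and bits independently and uniformly. Since runs have one stage, the set of tasks executed in a batch is fixed at the start of that batch. Let $I$ be an independent uniform leaf, with path $w_1,\dots,w_{W+1}=I$ from the root. We count a leaf as lying below itself.

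Let $F_k$ be the event that batch $k$ executes a hit below $w_{k+1}$, and put $F_k'=F_k\setminus\bigcup_{j<k}F_j$. Let $N_k$ count the tasks executed below $w_{k+1}$ in batch $k$. Independence of $I$ gives $\mathbb EN_k\le B/D_{k+1}$.

Consider a second experiment with the same tasks and randomness, in which all outcomes below $w_k$ are replaced by zero. On $F_k'$, no hit below $w_k$ was executed before batch $k$. The two experiments therefore choose the same batch $k$ on this event.

Given $I$, the choices made in the second experiment are independent of the keys in the subtree rooted at $w_k$. Conditional on these choices, each chosen task below $w_{k+1}$ is a hit with probability at most $1/(L_k\cdots L_W)=x_{k-1}/x_W$. For any $t>0$, splitting according to whether $N_k>t$ gives
$$\Pr(F_k')\le\frac B{D_{k+1}t}+\frac{t\,x_{k-1}}{x_W}.$$
Optimizing over $t$ and using (12),
$$\Pr(F_k')\le2\sqrt{\frac{Bx_{k-1}}{x_WD_{k+1}}}=\frac14\,2^{-(W-k)}.$$
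Executing a hit at $I$ implies some $F_k'$, so it has probability at most $1/2$.

*The remaining variance.* Reveal all keys after the last batch. Given the keys and the data, the bits at leaves with no executed hit are still independent and fair. The expected number of these leaves is at least $D_{W+1}/2$. The mean squared error, averaged over the laws, is therefore at least
$$\frac{D_{W+1}/8}{(D_{W+1}x_W)^2}=\frac1{8x_W^4}=\frac{2^{-25}\,4^s}{B^2}.$$
Since $4^s=\Gamma^{2^{1-W}}$, the result follows. □

### C.4 PROOF OF PROPOSITION 4

*Proof.* Put $d=\bar C^2$, and index the laws by $\xi\in\{0,1\}^d$. A task description is a uniform $X\in[d]$. The first stage displays the bit $\xi_X$, and the second returns $Y=\xi_X$.

The class $\mathcal G_1$ contains the rule that stops after one stage and guesses the displayed bit. The class $\mathcal G_d$ contains all rules that skip the task and guess a function of $X$. Equation (7), with costs $(\bar C,1,0)$ and dimensions $(1,d)$, gives the bound on $\Phi_P$.

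Fix a completed-run ACES procedure. Draw $\xi$, a coordinate $x\in[d]$, and a position $i\in[n]$ independently and uniformly. Let $Q$ and $p$ be the starting probability and initial prediction that the procedure would use at position $i$ for description $x$.

The actual description of task $i$ is uniform and independent of the earlier tasks. Since starting a task costs one, $\mathbb EQ\le B/n$. The centered scores are martingale differences, so the first summand in (1) gives
$$n\,\overline{\mathrm{MSE}}\ge\mathbb E\big[(Q^{-1}-1)(\xi_x-p)^2\big],$$
where the bar denotes the average over $\xi$.

Let $\xi^x$ be $\xi$ with bit $x$ flipped. Couple the experiments under $\xi$ and $\xi^x$ by using the same descriptions and random numbers. Let $E$ be the event that neither experiment completes a run with description $x$. Under any law, the expected number of completed runs is at most $B/\bar C=d/8$. Each of $\xi$ and $\xi^x$ is independent of $x$, so $\Pr(E)\ge3/4$.

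On $E$, induction over the tasks shows that both experiments have the same record of completed runs. They therefore use the same $Q$ and $p$. The event $E$ is unchanged when $\xi$ and $\xi^x$ are exchanged, and $p^2+(1-p)^2\ge1/2$. Together with the Cauchy–Schwarz inequality, these facts give
$$n\,\overline{\mathrm{MSE}}\ge\frac14\,\mathbb E\big[(Q^{-1}-1)\mathbf 1_E\big]\ge\frac14\Big(\frac{\Pr(E)^2}{\mathbb EQ}-1\Big)\ge\frac{9n}{64B}-\frac14.$$
Since $n\ge\bar C^4\ge16B$, we conclude that $\overline{\mathrm{MSE}}\ge1/(8B)=\bar C^{-3}$. □
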